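\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\bo}{{\circ}}
\newcommand{\conj}{\mathbin{\&}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\Lo}{\mathrm{L}_\circ}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RC}{\ensuremath{\mathcal{R}\mathrm{C}}}
\newcommand{\SRC}{\ensuremath{\mathrm{S}\mathcal{R}\mathrm{C}}}
\newcommand{\FSRC}{\ensuremath{\mathrm{FS}\mathcal{R}\mathrm{C}}}

\begin{document}

\title{A single differentiable truth function for the consistency operator of MTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coniglio, Esteva and Godo proved that strong real completeness passes from a fuzzy logic L to its expansion $\Lo$ with a consistency operator. In their semantics, the values of the operator on the elements with zero negation are given by an arbitrary monotone function. We show that one fixed differentiable function, with derivative at most $1+\varepsilon$, is enough, provided L also satisfies a completion hypothesis which holds for MTL. That hypothesis cannot be omitted, but it is not needed for the transfer of finite strong completeness. Unless the operator is trivial, the function cannot be continuously differentiable. We also characterize when $\Lo$ is weakly real complete.
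\end{abstract}

\section{Introduction}

In a borderline case of a vague predicate, a sentence and its negation may both be true to some degree. One may then ask to what degree the sentence can still be handled classically. A many-valued answer calls for a truth function, and this paper is about which function that can be.

{\em Mathematical Fuzzy Logic} \cite{Hajek} studies logics whose intended truth values form the interval $[0,1]$. A central system is MTL \cite{EG}, which Jenei and Montagna \cite{JM} proved complete for the left-continuous t-norms. The {\em Logics of Formal Inconsistency} (LFIs, see \cite{CCM}) come from the study of paraconsistency. They have a connective $\bo$ such that $\varphi$ and $\neg\varphi$ need not entail everything, while $\varphi$, $\neg\varphi$ and $\bo\varphi$ do.

Coniglio, Esteva and Godo \cite{CEG} brought the two subjects together. To each semilinear core expansion L of MTL they attached a logic $\Lo$, whose degree-preserving companion is an LFI unless L proves $\neg(\varphi\wedge\neg\varphi)$. Their main completeness result \cite[Theorem 4.8 and Corollary 4.9]{CEG} says that $\Lo$ is strongly, or finitely strongly, complete for its chains on $[0,1]$ exactly when L is. Later work has treated consistency operators on involutive residuated lattices \cite{EFFG} and on quasi-Nelson algebras \cite{FGR}, concentrating on extremal operators, which are determined by the underlying algebra.

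The theorem of \cite{CEG} does not single out a truth function for $\bo$. On the set $\{x:\neg x=0\}$ it allows all monotone functions fixing $1$, and those produced by its proof may have infinitely many jumps. The same holds for the closely related theorem of Esteva, Godo and Noguera on truth hedges \cite{EGN}. For an added involutive negation one can fix the function $1-x$, because all such negations are conjugate (cf.\ \cite{EGHN}). Consistency operators are not all conjugate.

We prove that a single function nevertheless suffices. For each $\varepsilon>0$ we construct an everywhere differentiable $c:[0,1]\to[0,1]$ with $0\le c'\le1+\varepsilon$, independent of L. Let $\R_c$ be the class of real $\Lo$-chains in which $\bo x=c(x)$ whenever $\neg x=0$. Each real L-chain has exactly one expansion in this class. For finitary semilinear core expansions L in a countable language, our results are the following.
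\begin{enumerate}
\item If L is strongly real complete and {\em tame} (Definition~\ref{tame}), then $\Lo$ is strongly complete for $\R_c$. This covers MTL, the weak nilpotent minimum logic WNM and the $n$-contractive logics $\mathrm{C}_n\mathrm{MTL}$. Without tameness, even the class of all continuous operators may be insufficient.
\item Without assuming tameness, $\Lo$ is finitely strongly complete for $\R_c$ iff L is finitely strongly real complete. It is weakly complete, for $\R_c$ or for all its real chains, iff L is real complete for inferences from one negated premise. Weak real completeness of L is not enough.
\item Suppose that some real L-chain has an element $x<1$ with $\neg x=0$. Then no continuously differentiable function can replace $c$ in the strong or finite strong completeness theorem. Strong completeness fails even if all continuously differentiable operators are allowed.
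\end{enumerate}

The function comes from the generic countable chain with a monotone self-map. The amalgamation property behind this structure is due to Lipparini \cite{Lip}, and generic endomorphisms of the rationals were studied by Lockett and Truss \cite{LT}. We obtain $c$ by blowing up orbits into intervals, as in Denjoy's construction \cite{Den}; the use of weights to obtain a Lipschitz bound is familiar from \cite{DKN}. The new points are to make the result differentiable at its fixed points, and to make its gaps match those of an embedding of L-chains.

Sections~\ref{pre1} and~\ref{pre2} collect the logical and order-theoretic background. Section~\ref{main} constructs $c$ and proves the completeness theorems, and Section~\ref{opt} shows their limits. Section~\ref{quest} briefly answers two further questions of \cite{CEG}, and Section~\ref{concl} lists some open problems.

\section{Preliminaries I: fuzzy logics with a consistency operator}\label{pre1}

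An MTL-chain is a linearly ordered, bounded, commutative, integral residuated lattice $\langle A,\wedge,\vee,\conj,\to,0,1\rangle$. We write $\neg x=x\to0$ and $D(A)=\{x:\neg x=0\}$. All chains below have bounds $0<1$, and subchains and embeddings preserve them.

Throughout, L is a {\em semilinear core expansion} of MTL in a countable language. That is, L is a finitary expansion whose connectives respect provable equivalence and which is strongly complete for its chains. The L-chains form a universal first-order class. A chain is {\em real} if its ordered set is $[0,1]$, and $\models_\R$ denotes truth-preserving consequence over real chains. A logic has the \SRC, the \FSRC\ or the \RC\ if derivability agrees with $\models_\R$ for arbitrary, finite or empty sets of premises, respectively.

\begin{theorem}[\cite{CEGGMN,CN}; see {\cite[Theorem 2.2]{CEG}}]\label{char}
$\LL$ has the \SRC\ iff every countable $\LL$-chain embeds into a real $\LL$-chain.
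\end{theorem}

The logic $\Lo$ adds to L the axioms $\neg(\varphi\wedge\neg\varphi\wedge\bo\varphi)$, $\bo\bar1$ and $\bo\bar0$, and the rules
\[
\frac{(\varphi\leftrightarrow\psi)\vee\delta}{(\bo\varphi\leftrightarrow\bo\psi)\vee\delta}
\qquad\qquad
\frac{(\neg\neg\varphi\wedge(\varphi\to\psi))\vee\delta}{(\bo\varphi\to\bo\psi)\vee\delta}.
\]
By \cite[Proposition 4.4 and Lemma 4.5]{CEG}, it is strongly complete for the {\em $\Lo$-chains}. These are the L-chains with an operation $\bo$ such that
\begin{itemize}
\item[(c1)] $\bo x=0$ whenever $x\wedge\neg x\ne0$;
\item[(c2)] $\bo0=\bo1=1$;
\item[(c3)] $\bo$ is non-decreasing on $D(A)$.
\end{itemize}
Every L-chain has such an operation, so $\Lo$ is conservative over L. In every $\Lo$-chain,
\begin{equation}\label{zero}
\neg x\wedge\bo x=1\ \text{ if }x=0,\qquad \neg x\wedge\bo x=0\ \text{ if }x>0.
\end{equation}
In the degree-preserving companion $\Lo^{\le}$ (cf.\ \cite{Bou}), $\varphi$ follows from $\Gamma$ if, for each evaluation in an $\Lo$-chain, every lower bound of the values of $\Gamma$ is at most the value of $\varphi$. For finite $\Gamma$ this means $\vdash_{\Lo}\bigwedge\Gamma\to\varphi$.

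\begin{definition}
A {\em consistency function} is a non-decreasing $c:[0,1]\to[0,1]$ with $c(0)=0$ and $c(1)=1$. For a real $\LL$-chain $B$, let $B_c$ be the $\Lo$-chain obtained by putting
\[
\bo x=\begin{cases}1&\text{if }x=0,\\ c(x)&\text{if }\neg x=0,\\ 0&\text{otherwise.}\end{cases}
\]
The class of all the chains $B_c$ is denoted by $\R_c$.
\end{definition}

\section{Preliminaries II: chains with a monotone map}\label{pre2}

A {\em system} is a bounded linearly ordered set with a non-decreasing self-map $g$ fixing $0$ and $1$. The orbit $x,gx,g^2x,\dots$ of a point is monotone, and is either eventually constant or strictly monotone. Amalgamation for chains with one monotone operation is proved in \cite{Lip}; we include an argument for the bounded case.

\begin{lemma}
The finitely generated systems have the amalgamation property, and there are countably many of them up to isomorphism.
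\end{lemma}
\begin{proof}
Let $X,Y$ be systems with common subsystem $Z=X\cap Y$. For $x\in X$ and $y\in Y$, write $y\lhd x$ if $g^ny\le z\le g^nx$ for some $n\ge0$ and $z\in Z$, with at least one inequality strict. This relation is preserved by decreasing $y$ and increasing $x$. We can therefore merge the orders of $X$ and $Y\setminus Z$ into a linear order, putting $y<x$ if $y\lhd x$ and $x<y$ otherwise. When $x$ or $y$ is in $Z$, the relation $\lhd$ agrees with the given strict order. So the new order extends that of $Y$, and $y<x$ iff $y\lhd x$ for all $x\in X$, $y\in Y$.

Since $gy\lhd gx$ implies $y\lhd x$, we get that $x\le y$ implies $gx\le gy$. If $y\lhd x$ is witnessed by $n\ge1$, then $gy\lhd gx$; if it is witnessed by $n=0$, then $gy\le gz\le gx$. Thus $X\cup Y$ is an amalgam.

For the count, include $0,1$ among the generators. It suffices to show that, for two generators $x,y$, there are countably many possible tables of comparisons between $g^ix$ and $g^jy$. If the orbit of $x$ is eventually constant, then the rows are eventually identical and each row is eventually constant. The case of $y$ is symmetric, and the case where one orbit lies strictly below the other is trivial.

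In the remaining case both orbits are strictly monotone, and $g^mx\le g^ny$ and $g^{n'}y\le g^{m'}x$ for some $m,n,m',n'$. These inequalities persist under $g$, which rules out orbits moving in opposite directions. By duality assume that both increase. Then $x\le g^ny$ and $y\le g^{m'}x$, which determines the table outside finitely many diagonals. Along a diagonal the comparison changes at most once, to equality.
\end{proof}

Amalgamating over $\{0,1\}$ gives joint embedding. By Fra\"iss\'e's theorem \cite[Section 7.1]{Hodges} there is a countable system $U$ with the {\em extension property}: for finitely generated systems $Z\subseteq X$, every embedding of $Z$ into $U$ extends to $X$. This property determines $U$ among countable systems, and every countable system embeds into $U$. It follows that the union of an increasing sequence of copies of $U$ is a copy of $U$.

\begin{lemma}\label{U}
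\begin{enumerate}
\item If a system $X$ is a subchain of a countable chain $Y$, then some copy of $U$ has $X$ as a subsystem and $Y$ as a subchain.
\item $U$ is densely ordered, and its map $g$ is onto and locally constant.
\end{enumerate}
\end{lemma}
\begin{proof}
1. On the Dedekind completion of $Y$, extend $g$ by $y\mapsto\sup\{gx:x\in X,\ x\le y\}$. The subsystem generated by $Y$ is countable, so it embeds into $U$.

2. Given $u<v$, enlarge the subsystem they generate by a point immediately above $u$ with image $gu$, and a point immediately below $v$ with image $gv$. The extension property then gives density and local constancy. If $u$ has no preimage in the subsystem it generates, insert one between $\{z:gz<u\}$ and $\{z:gz>u\}$, and apply the extension property again.
\end{proof}

A {\em cut} of a chain $A$ is a downward closed set $C$ with $0\in C$ and $1\notin C$. It is a {\em gap} of an order embedding $f:A\to[0,1]$ if $\sup f(C)<\inf f(A\setminus C)$.

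\begin{lemma}\label{match}
If two order embeddings $f,j:A\to[0,1]$ have the same gaps, then $\theta f=j$ for some increasing bijection $\theta$ of $[0,1]$.
\end{lemma}
\begin{proof}
Each point outside $f(A)$ lies strictly between $f(C)$ and $f(A\setminus C)$ for exactly one cut $C$. If $C$ is a gap, these points form a non-degenerate interval. It contains its left endpoint iff $C$ has no maximum, and its right endpoint iff $A\setminus C$ has no minimum. If $C$ is not a gap, there is one such point when neither extremum exists, and none otherwise. So for every $C$ the sets arising from $f$ and from $j$ are order isomorphic. Take the union of these isomorphisms and $jf^{-1}$.
\end{proof}

\section{Real completeness with a single consistency function}\label{main}

Fix $\varepsilon>0$. We first realize $U$ inside a differentiable function, keeping track of the gaps. We then embed L-chains with the same gaps.

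\subsection{Construction of the function}

By Lemma~\ref{U} we may identify $U$ with $\mathbb Q\cap[0,1]$. As $g$ is monotone and onto, it extends to a continuous non-decreasing surjection $h$ of $[0,1]$. This map is constant near each rational. An irrational has exactly one preimage, since a non-degenerate fibre contains a rational. Put $r(y)=\max h^{-1}(y)$. Then $r$ is strictly increasing, $hr$ is the identity, and
\begin{equation}\label{adj}
x\le ry\iff hx\le y.
\end{equation}

Let $F$ be the set of irrational fixed points of $h$. It is compact, because rational fixed points are isolated among the fixed points. Let $J_1,J_2,\dots$ be the components of $[0,1]\setminus F$. As $h^{-1}(p)=\{p\}$ for $p\in F$, both $h$ and $r$ map each component into itself.

Each component contains at most one fixed point. Indeed, if $u<u'$ are rational fixed points, then $\inf\{x>u:hx\ge x\}$ is a fixed point strictly between them. The map $h$ is not constant near this point, so it lies in $F$.

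For $u\in U$ with infinite orbit, put
\[
E_u=\{x\in[0,1]:h^nx\le h^nu\text{ for some }n\ge0\}.
\]
This set is downward closed, contains $u$ and omits $1$. It is open: if $h^nx<h^nu$ use continuity, and if $h^nx=h^nu$ note that $h^{n+1}$ is constant near $x$. So we can write $E_u=[0,\rho u)$. Since $h^{-1}(E_{gu})=E_u$, the map $h$ is not constant near $\rho u$, and $\rho u$ is irrational. By continuity and uniqueness of preimages of irrationals,
\begin{equation}\label{rho}
h(\rho u)=\rho(gu),\qquad r(\rho(gu))=\rho u.
\end{equation}
The larger of $u,gu$ does not belong to the set $E$ of the smaller. Hence one of $\rho u,\rho(gu)$ lies between $u$ and $gu$, and both lie in the component of $u$.

The points to be blown up are those of
\[
S=\{r^mu:u\in U\setminus\{1\},\ m\ge0\}\cup\{\rho u:u\in U\text{ has infinite orbit}\}.
\]
This set is countable, dense in $[0,1]$ and contained in $[0,1)\setminus F$. It is closed under $r$, by \eqref{rho} and the surjectivity of $g$.

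\begin{lemma}\label{cells}
For each component $J$, the set $J\setminus\{1\}$ can be partitioned into {\em cells} $[t_n,t_{n+1})$, where $(t_n)$ is a strictly increasing sequence in $J$. It is indexed by $n\ge0$ if $0\in J$, by $n\le0$ if $1\in J$, and by $\mathbb Z$ otherwise. Moreover:
\begin{itemize}
\item[(a)] the set $T$ of left endpoints of all cells is contained in $S$, and $x\in T$ iff $rx\in T$;
\item[(b)] if $x$ is in a cell, then $x,rx,r^2x,\dots$ lie in distinct cells, each adjacent to the next;
\item[(c)] $h(t_n)\in\{t_{n-1},t_n,t_{n+1}\}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $J$ has no fixed point, take a rational $u\in J$. Its orbit is infinite, and $hx-x$ has constant sign on $J$. By \eqref{rho}, the points $h^i\rho u$ and $r^i\rho u$, $i\ge0$, form a two-sided sequence in $S$ which $h$ and $r$ shift by one step in opposite directions. List it increasingly as $(t_n)$.

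If $J$ has a fixed point $u$, put $t_0=u$. When $u<1$ we have $ru>u$, and we put $t_n=r^nu$ for $n\ge1$. When $u>0$, choose a rational $v<u$ with $gv=u$. Then $rv<v$ by \eqref{adj}, and we put $t_{-n}=r^{n-1}v$ for $n\ge1$. Now $r$ moves cells with $n\ge0$ one step to the right, and cells with $n<0$ one step to the left. For the cell $[v,u)$ this uses that $x<u=hv$ implies $rx<v$.

In both cases the limit at an infinite end of the sequence is fixed by $h$, so it is an endpoint of $J$. Thus the cells cover $J\setminus\{1\}$. Properties (a)--(c) follow from the construction, as $r$ is strictly increasing.
\end{proof}

If $A$ is a subchain of a copy $V$ of $U$, let $\mathcal G_A(V)$ be the countable set of cuts of $A$ of the forms
\[
\begin{array}{ll}
\{a\in A:g^ma\le u\}, & u\in V\setminus\{1\},\ m\ge0,\\[2pt]
\{a\in A:g^na\le g^nu\text{ for some }n\}, & u\in V\text{ with infinite orbit.}
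\end{array}
\]
By \eqref{adj} and the irrationality of $\rho u$, the members of $\mathcal G_A(U)$ are exactly the sets $\{a\in A:a\le s\}$ with $s\in S$.

\begin{theorem}[A universal differentiable function]\label{function}
There are an everywhere differentiable consistency function $c$ with $0\le c'\le1+\varepsilon$ and an embedding of systems $\beta:(U,g)\to([0,1],c)$ such that, for every subchain $A$ of $U$, the set of gaps of $\beta|_A$ is $\mathcal G_A(U)$.
\end{theorem}
\begin{proof}
{\em Weights.} Give the cell $[t_n,t_{n+1})$ of $J_k$ the {\em level} $k+|n|$, and let $\ell(x)$ be the level of the cell of $x$. There are at most $2\ell$ cells of level $\ell$. Levels are bounded on compact sets disjoint from $F$, and $\ell(x)\to\infty$ as $x$ approaches $F$.

Choose $\lambda>1$ with $\lambda^2\le1+\varepsilon$, and $M\ge2$ with $(1+1/M)^3\le\lambda$. Put $m_\ell=\eta(M+\ell)^{-3}$, where $\eta>0$ is fixed below. By Lemma~\ref{cells}, the equivalence generated by $s\sim rs$ splits $S\setminus T$ into classes $O_1,O_2,\dots$, each meeting a cell at most once. For $s\in O_i$, let $\nu(s)$ be the finite number of $j\ge1$ with $\ell(r^js)\le i$. Define
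\[
w(s)=\begin{cases}m_{\ell(s)}&\text{if }s\in T,\\ 2^{-i(1+\nu(s))}\,m_{\ell(s)}&\text{if }s\in O_i,\end{cases}
\]
and let $w=0$ outside $S$. Then:
\begin{itemize}
\item[(w1)] a cell of level $\ell$ has total weight between $m_\ell$ and $2m_\ell$;
\item[(w2)] $w(s)\le\lambda w(rs)$ for all $s\in S$;
\item[(w3)] $w(s)\le2^{-i}\lambda w(rs)$ if $s\in O_i$ and $\ell(rs)\le i$.
\end{itemize}
For the last two, note that $m_{\ell(s)}\le\lambda m_{\ell(rs)}$, and that $\nu(s)-\nu(rs)$ is $1$ if $\ell(rs)\le i$ and $0$ otherwise. By (w1) the total weight is finite. Choose $\eta$ so that it is $1$.

{\em The embedding.} For $x\in[0,1]$ put
\[
\beta(x)=\sum_{s<x}w(s),\qquad I_x=[\beta(x),\beta(x)+w(x)].
\]
Since $S$ is dense, the intervals $I_x$ partition $[0,1]$ in increasing order. The map $\pi$ sending $I_x$ to $x$ is monotone and onto, hence continuous. For a cut $C$ of a subchain $A\subseteq U$, the difference $\inf\beta(A\setminus C)-\sup\beta(C)$ is the total weight of the points $s$ with $C=\{a\in A:a\le s\}$. So the gaps of $\beta|_A$ are as stated.

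{\em The function.} For $s\in S$ choose a continuous $\gamma_s:[0,1]\to\mathbb R$, vanishing outside the interior of $I_{rs}$, with
\[
0\le\gamma_s\le\lambda\,\frac{w(s)}{w(rs)},\qquad\int_0^1\gamma_s=w(s).
\]
This is possible because $\lambda>1$. Put $\gamma=\sum_s\gamma_s$ and $c(y)=\int_0^y\gamma$. The supports are disjoint, so $0\le\gamma\le\lambda^2$ by (w2). Thus $c$ is a $(1+\varepsilon)$-Lipschitz consistency function. By \eqref{adj},
\[
c(\beta x)=\sum_{rs<x}w(s)=\sum_{s<hx}w(s)=\beta(hx).
\]
Hence $\beta|_U$ is an embedding of systems. As $rs\le x$ implies $s\le hx$, we also have $c(I_x)\subseteq I_{hx}$.

{\em Differentiability at $y_0$ when $\pi y_0\notin F$.} Take a compact neighbourhood $K$ of $\pi y_0$ disjoint from $F$, and a bound $\ell_0$ for the levels on $K$. On the neighbourhood $\pi^{-1}(K)$ of $y_0$ we have $\gamma=\sum_{rs\in K}\gamma_s$. The set $T$ and each $O_i$ contribute finitely many terms. For $i\ge\ell_0$, the sum of the terms from $O_i$ is at most $2^{-i}\lambda^2$, by (w3) and disjointness of supports. So the series converges uniformly, and $c$ is continuously differentiable near $y_0$.

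{\em Differentiability at $y_0$ when $p=\pi y_0\in F$.} Here $I_p=\{y_0\}$, so $c(y_0)=y_0$. Let $y\ne y_0$ be close to $y_0$, and put $x=\pi y$; then $x\ne p,1$. If $x\in F$, then $c(y)=y$. Otherwise let $\ell=\ell(x)$. By Lemma~\ref{cells}(c), the closed interval with endpoints $x$ and $hx$ meets at most four cells, all of level at least $\ell-2$. Since $y\in I_x$ and $c(y)\in I_{hx}$,
\[
|c(y)-y|\le8\eta(M+\ell-2)^{-3}.
\]
The component of $x$ has an endpoint in $F$ on the side facing $p$, so its sequence of cells is infinite in that direction. Thus a cell of every level greater than $\ell$ lies between $x$ and $p$, and
\[
|y-y_0|\ge\sum_{j>\ell}m_j\ge\tfrac12\eta(M+\ell+1)^{-2}.
\]
As $y\to y_0$ we have $\ell\to\infty$. Therefore $c(y)-y=o(|y-y_0|)$, that is, $c'(y_0)=1$.
\end{proof}

From now on $c$ denotes this function.

\subsection{Strong real completeness}

\begin{definition}\label{tame}
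$\LL$ is {\em tame} if every countable densely ordered $\LL$-chain $A$ has an embedding into a real $\LL$-chain all of whose gaps are first-order definable in $A$ with parameters.
\end{definition}

In particular, L is tame if the Dedekind completion of each countable dense L-chain can be made into an L-chain extending it, since then there are no gaps. This is the last step of the usual proofs of real completeness.

\begin{example}\label{extame}
An MTL-chain on $\mathbb Q\cap[0,1]$ is a subalgebra of the real MTL-chain given by $x*y=\sup\{a\conj b:a\le x,\ b\le y\}$; see \cite{JM}. So MTL is tame. By left continuity, this completion preserves all equations in $\wedge,\vee,\conj,0,1$, as well as the condition $x\conj y\in\{0,x\wedge y\}$ defining WNM-chains. Hence all extensions of MTL by such conditions are tame. Among them, MTL, WNM and $\mathrm{C}_n\mathrm{MTL}$ (given by $x^{n-1}=x^n$, $n\ge2$) are known to have the \SRC\ \cite{JM,CEGGMN,HNP}.
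\end{example}

\begin{proposition}[Simultaneous embedding]\label{embed}
Let $\LL$ be tame and have the \SRC. Let $A$ be a countable $\LL$-chain, and let $(X,g)$ be a system whose ordered set is a subchain of $A$. Then there is an embedding $j$ of $A$ into a real $\LL$-chain with $j(gx)=c(jx)$ for all $x\in X$.
\end{proposition}
\begin{proof}
By Theorem~\ref{char} and the L\"owenheim--Skolem theorem, $A$ is a subalgebra of a countable dense L-chain $A_0$. For a countable L-chain $A'\supseteq A$, let $\mathcal D(A')$ be the countable set of cuts of $A$ of the form $A\cap P$, with $P$ definable in $A'$ with parameters. Say that $A'$ {\em opens} a cut $C$ of $A$ if two distinct elements of $A'$ lie strictly between $C$ and $A\setminus C$.

We build an elementary chain $A_0\preceq A_1\preceq\cdots$ of countable L-chains and an increasing sequence $V_0\subseteq V_1\subseteq\cdots$ of copies of $U$. We require that $V_0$ have $A$ as a subchain and $X$ as a subsystem, and that
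\[
\mathcal D(A_n)\subseteq\mathcal G_A(V_n),\qquad A_{n+1}\text{ opens every cut in }\mathcal G_A(V_n).
\]
Given $A_n$, insert into the ordered set $V_{n-1}$ (into $A$, if $n=0$) a new point between $C$ and $A\setminus C$ for each $C\in\mathcal D(A_n)$. Lemma~\ref{U}(1) then gives $V_n$. Given $V_n$, add to the elementary diagram of $A_n$, for each $C\in\mathcal G_A(V_n)$, two constants and sentences saying that they are distinct and lie strictly between $C$ and $A\setminus C$. Every finite part of this theory is satisfiable in $A_n$ by density. A countable model gives $A_{n+1}$.

The union $A_\omega=\bigcup A_n$ is a countable dense L-chain, and $V=\bigcup V_n$ is a copy of $U$. We have $\mathcal G_A(V)=\bigcup\mathcal G_A(V_n)$ by definition, and $\mathcal D(A_\omega)=\bigcup\mathcal D(A_n)$ by elementarity. So $\mathcal D(A_\omega)\subseteq\mathcal G_A(V)$, and $A_\omega$ opens every cut in $\mathcal G_A(V)$.

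Let $f:A_\omega\to B$ be an embedding given by tameness. Every cut in $\mathcal G_A(V)$ is opened, so it is a gap of $f|_A$. Conversely, let $C$ be a gap of $f|_A$. If some $b\in A_\omega$ lies strictly between $C$ and $A\setminus C$, then $C=A\cap\{x:x\le b\}$. Otherwise the downward closure of $C$ in $A_\omega$ has $A\setminus C$ coinitial in its complement. It is then a gap of $f$, hence definable. In both cases $C\in\mathcal D(A_\omega)\subseteq\mathcal G_A(V)$.

Identify $V$ with $U$. By Theorem~\ref{function}, the maps $f|_A$ and $j=\beta|_A$ have the same gaps. Transport the operations of $B$ along the bijection given by Lemma~\ref{match}. Then $j$ embeds $A$ into the resulting real L-chain, and $j(gx)=c(jx)$ for $x\in X$.
\end{proof}

\begin{theorem}[Strong real completeness]\label{strong}
For a tame logic $\LL$ the following are equivalent:
\begin{itemize}
\item[(i)] $\LL$ has the \SRC;
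\item[(ii)] every countable $\Lo$-chain embeds into a member of $\R_c$;
\item[(iii)] $\Lo$ is strongly complete with respect to $\R_c$.
\end{itemize}
In that case $\Lo^\le$ is the degree-preserving consequence of $\R_c$, for arbitrary sets of premises.
\end{theorem}
\begin{proof}
Assume (i), and let $A$ be a countable $\Lo$-chain. Put $g0=0$ and $gx=\bo x$ for $x>0$. By (c1)--(c3), $(A,g)$ is a system. Take $j:A\to B$ from Proposition~\ref{embed}. It preserves and reflects the conditions $x=0$ and $\neg x=0$, so it embeds $A$ into $B_c$. This proves (ii).

A failure of consequence in $\Lo$ or in $\Lo^\le$ is witnessed in a countable $\Lo$-chain, and persists under embeddings. So (ii) implies (iii) and the last assertion. Finally, (iii) implies (i) by conservativity.
\end{proof}

For MTL itself, the operator need not depend on the negation at all.

\begin{corollary}
$\mathrm{MTL}_\circ$ is strongly complete with respect to its real chains in which $\bo x=c(x)$ for all $x\in(0,1]$.
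\end{corollary}
\begin{proof}
Let $A$ be a countable $\mathrm{MTL}_\circ$-chain. We first extend its MTL-reduct to a countable MTL-chain $A'$ having an element $d$ with $\neg d=0$ that lies strictly below $D(A)$. If $D(A)$ has no minimum, compactness gives $A'$.

Otherwise let $m=\min D(A)$, which is idempotent since $D(A)$ is closed under $\conj$. In the manner of \cite{JM}, insert $d$ immediately below $m$. Extend $\conj$ commutatively by $d\conj y=d$ for $y\ge d$ and $d\conj y=m\conj y$ for $y<d$. This operation is monotone. It is associative: under any bracketing, a product is $d$ if its least factor is $d$, and otherwise it is computed in $A$ after replacing $d$ by $m$. The old residua are unchanged. The new non-trivial ones are $d\to z=m\to z$ for $z<d$, and $x\to d=d$ for $x>d$. In particular $\neg d=0$.

Define $g$ on $A$ as in the previous proof, put $gd=0$, and apply Proposition~\ref{embed} to $A'$ and $X=A\cup\{d\}$. This embeds $A$ into a chain $B_c$ in which $\neg jd=0$ and $c(jd)=0$. Every $x$ with $\neg x>0$ is below $jd$, so $c(x)=0$. Hence $\bo=c$ on $(0,1]$.
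\end{proof}

\subsection{Finite strong and weak real completeness}

For finitely many premises tameness is unnecessary. The same argument covers weak completeness, which is not treated in \cite{CEG}. This case matters for paraconsistency: the \RC\ of $\Lo$ is equivalent to real completeness of $\Lo^\le$ for finite sets of premises.

\begin{theorem}[Finite strong and weak real completeness]\label{finite}
Let $\LL$ be tame or not.
\begin{enumerate}
\item $\Lo$ is finitely strongly complete with respect to $\R_c$ iff $\LL$ has the \FSRC.
\item The following are equivalent:
\begin{itemize}
\item[(i)] $\Lo$ has the \RC;
\item[(ii)] $\neg\alpha\models_\R\varphi$ implies $\neg\alpha\vdash_\LL\varphi$, for all formulas $\alpha,\varphi$ of $\LL$;
\item[(iii)] every formula valid in $\R_c$ is a theorem of $\Lo$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
The left-to-right direction of 1 follows from conservativity, and (iii) trivially implies (i). Assume (i) and $\neg\alpha\models_\R\varphi$. By \eqref{zero}, the formula $(\neg\alpha\wedge\bo\alpha)\to\varphi$ is valid in all real $\Lo$-chains, hence in all $\Lo$-chains. Since every L-chain expands to an $\Lo$-chain, \eqref{zero} gives $\neg\alpha\vdash_\LL\varphi$. This proves (ii).

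We prove the two remaining implications together. Let $\Gamma\nvdash_{\Lo}\psi$, where either $\Gamma$ is finite and L has the \FSRC, or $\Gamma$ is empty and (ii) holds. Take an evaluation $e$ in an $\Lo$-chain which satisfies $\Gamma$ but not $\psi$. Let $\Sigma$ be the set of $\chi$ such that $\bo\chi$ is a subformula of $\Gamma\cup\{\psi\}$.

For each value $b=e(\bo\chi)\notin\{0,1\}$ with $\chi\in\Sigma$, take a fresh variable $p_b$ and set $e(p_b)=b$. Let $p_0=\bar0$ and $p_1=\bar1$. Obtain $\theta^*$ from a subformula $\theta$ by replacing each outermost $\bo\chi$ with $p_{e(\bo\chi)}$, so that $e(\theta^*)=e(\theta)$. Put
\begin{align*}
\Theta&=\{\bar0,\bar1\}\cup\{\chi^*,\ \neg\chi^*,\ (\bo\chi)^*:\chi\in\Sigma\},\\
\alpha&=\bigvee\{\theta\in\Theta:e(\theta)=0\},\\
\varphi&=\psi^*\vee\bigvee\{\theta\to\theta':\theta,\theta'\in\Theta,\ e(\theta)>e(\theta')\}.
\end{align*}
The evaluation $e$ shows that $\Gamma^*,\neg\alpha\nvdash_\LL\varphi$. By hypothesis there is a counterexample $v$ in a real L-chain $B$. It satisfies $\Gamma^*$ but not $\psi^*$, and for $\theta,\theta'\in\Theta$,
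\begin{equation}\label{reflect}
v(\theta)\le v(\theta')\ \Rightarrow\ e(\theta)\le e(\theta'),\qquad v(\theta)=0\ \Leftrightarrow\ e(\theta)=0.
\end{equation}

Let $\Sigma_0=\{\chi\in\Sigma:\neg e(\chi)=0\}$, and consider the assignment
\[
0\mapsto0,\qquad1\mapsto1,\qquad v(\chi^*)\mapsto v((\bo\chi)^*)\quad(\chi\in\Sigma_0).
\]
It is well defined and non-decreasing. Indeed, if $\chi,\xi\in\Sigma_0$ and $v(\chi^*)\le v(\xi^*)$, then $e(\bo\chi)\le e(\bo\xi)$ by \eqref{reflect} and (c3). In case of equality, $(\bo\chi)^*$ and $(\bo\xi)^*$ are the same formula. Otherwise $v((\bo\chi)^*)<v((\bo\xi)^*)$ by \eqref{reflect}. Also $v(\chi^*)>0$, and $v(\chi^*)=1$ implies $e(\chi)=1$ and $(\bo\chi)^*=\bar1$.

Extend the assignment to a system on the finite set $v(\Theta)$, giving each point the image of the greatest point of the domain not above it. By Theorem~\ref{function} this system embeds into $([0,1],c)$. Extend the embedding to an increasing bijection of $[0,1]$, and transport $B$ and $v$ along it. We may thus assume that $c(v(\chi^*))=v((\bo\chi)^*)$ for $\chi\in\Sigma_0$.

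By \eqref{reflect}, for every $\chi\in\Sigma$ the values $e(\chi)$ and $v(\chi^*)$ fall under the same case among $x=0$, $\neg x=0$ and $x\wedge\neg x>0$. Hence $\bo v(\chi^*)=v((\bo\chi)^*)$ in $B_c$. By induction, $v(\theta)=v(\theta^*)$ in $B_c$ for all subformulas $\theta$. So $v$ satisfies $\Gamma$ but not $\psi$ in $B_c$.
\end{proof}

Part 1 applies, for instance, to H\'ajek's logic BL, which has the \FSRC\ but not the \SRC. Condition (ii) lies strictly between the \RC\ and the \FSRC\ of L, as the next example shows. The use of extra constants to separate those two properties goes back to \cite{CEGGMN}.

\begin{example}
For $t\in[0,1]$, expand the standard MV-chain by constants $\mathsf a=1-t$, $\mathsf b=1-t^2$ and $\mathsf e=0$. Let $\LL_1$ have as axioms the formulas valid in all these algebras, with modus ponens as its only rule. Define $\LL_2$ likewise, from the ordinal sums having the standard MV-chain as lower component and one of these algebras as upper component. Both logics have the \RC\ by construction.

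In a real chain of either logic, $[\mathsf e,1]$ contains $\mathsf a,\mathsf b$ and satisfies the MV-equations. So it is a point or a copy of the standard MV-chain. For each $n\ge1$ we have $t\le1/n$ or $t\le nt^2$, and therefore
\[
((\mathsf a\to\mathsf e)\to\mathsf a^{n-1})\vee(\mathsf b^n\to\mathsf a)
\]
is an axiom, where powers of formulas refer to $\conj$. If $\mathsf a<\mathsf b=1$ in a real chain, this axiom fails for large $n$. Thus $\mathsf b\models_\R\mathsf a$. But $\mathsf b^n\to\mathsf a$ fails for $0<t<1/n$, so $\mathsf b\nvdash\mathsf a$ by the local deduction theorem. Hence neither logic has the \FSRC. In $\LL_1$ the premise is equivalent to $\neg\neg\mathsf b$, so {\em $\LL_1$ has the \RC\ and $(\LL_1)_\circ$ does not.}

On the other hand, $\LL_2$ satisfies (ii). Suppose $\neg\alpha\models_\R\varphi$. Collapsing the upper component of a defining algebra gives the standard MV-chain with $\mathsf a=\mathsf b=\mathsf e=1$, which is therefore a real $\LL_2$-chain. By the \FSRC\ and the local deduction theorem of \L ukasiewicz logic \cite{Hajek}, it validates $(\neg\alpha)^n\to\varphi$ for some $n\ge1$. In a defining algebra, either $\neg\alpha$ has value $1$, and then so does $\varphi$, or its value is below $\mathsf e$, where the quotient map has singleton fibres. In both cases $(\neg\alpha)^n\to\varphi$ has value $1$. So it is an axiom, and $\neg\alpha\vdash_{\LL_2}\varphi$.
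\end{example}

\section{About the optimality of the results}\label{opt}

\subsection{Continuous derivatives are impossible}

If $D(B)=\{1\}$, then $B$ carries only one consistency operator. Unless this happens in every real chain, the regularity of $c$ cannot be raised to $C^1$, and $\varepsilon$ cannot be taken to be $0$.

\begin{theorem}\label{noC1}
Suppose that $D(B)\ne\{1\}$ for some real $\LL$-chain $B$.
\begin{enumerate}
\item $\Lo$ is not strongly complete with respect to the real $\Lo$-chains $A$ whose operator is $C^1$ or $1$-Lipschitz on the interior of $D(A)$.
\item If $\tilde c$ is a $C^1$ consistency function, then $\Lo$ is not finitely strongly complete with respect to $\R_{\tilde c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take variables $q,d,z,x_i,y_i$, and use the same letters for their values. Write $\varphi\prec\psi$ for $(\psi\to\varphi)\to q$. If this formula has value $1$ and $q<1$, then the value of $\varphi$ is less than that of $\psi$. Let $\Gamma_n$ consist of $x_0$, $\neg\neg d$, $d\prec z$ and, for $i<n$,
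\[
z\prec x_{i+1},\quad x_{i+1}\prec y_{i+1},\quad y_{i+1}\prec x_i,\quad \bo x_{i+1}\leftrightarrow x_i,\quad\bo y_{i+1}\leftrightarrow x_i.
\]
Choose $d<z<x_n<y_n<\dots<x_1<y_1<x_0=1$ in $D(B)$. Let $\bo$ be $x_i$ on $[x_{i+1},x_i)$ and $0$ on $(0,x_n)$. Let $q<1$ be the largest of the finitely many residua occurring as antecedents of the $\prec$-formulas. This shows $\Gamma_n\nvdash_{\Lo}q$. By finitarity, $\bigcup_n\Gamma_n\nvdash_{\Lo}q$.

1. In a real model $A$ of $\bigcup_n\Gamma_n$ with $q<1$, the sequences $x_n$ and $y_n$ decrease to a common limit $p$. Since $d<p<1$, this point is interior to $D(A)$. If $\bo$ is continuous at $p$, then $\bo p=p$ and
\[
\bo x_{n+1}-\bo p=x_n-p>x_{n+1}-p.
\]
So $\bo$ is not $1$-Lipschitz near $p$, and its derivative at $p$, if it exists, is at least $1$. As $\bo$ is constant on each $[x_n,y_n]$, it is not $C^1$ near $p$.

2. Suppose that each $\Gamma_n$ has a model in $\R_{\tilde c}$ with $q<1$. Put $a_n=\min\{t:\tilde c^{\,n}(t)=1\}$, where the exponent denotes iteration. For $n\ge1$, the model of $\Gamma_n$ has $a_n\le x_n<y_n<a_{n-1}$ and $\tilde c(x_n)=\tilde c(y_n)$. So $a_n$ decreases strictly to a limit $p$, and $\tilde c'$ has a zero in each $[a_n,a_{n-1}]$. Hence $\tilde c'(p)=0$. But $\tilde c(t)\ge a_{n-1}$ iff $t\ge a_n$, so $\tilde c(a_n)=a_{n-1}$ by continuity. This gives $\tilde c(p)=p$ and $\tilde c'(p)\ge1$, a contradiction.
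\end{proof}

\subsection{Tameness cannot be omitted}

In the full generality of \cite[Theorem 4.8]{CEG}, discontinuous operators are needed.

\begin{theorem}\label{wild}
There is a semilinear core expansion $\LL$ of {\rm MTL}, in a countably infinite language, which has the \SRC\ and does not prove $\neg(\varphi\wedge\neg\varphi)$, such that $\Lo$ is not strongly complete with respect to the real chains $A$ whose operator is continuous on $D(A)$.
\end{theorem}
\begin{proof}
{\em The logic.} Let $\triangle$ be the Monteiro--Baaz connective, so that $\triangle1=1$ and $\triangle x=0$ for $x<1$ in chains. Add also constants $\bar q$ for the rationals $0<q<1$, unary connectives $P,k,k'$, binary connectives $s,s'$ and a ternary connective $t$. Write $s_z$ for $s(z,\cdot)$.

For finite binary words $\sigma$, choose rationals $0<a_\sigma<b_\sigma<\frac12$ such that $[a_{\sigma0},b_{\sigma0}]$ and $[a_{\sigma1},b_{\sigma1}]$ are disjoint subsets of $(a_\sigma,b_\sigma)$. Let $a,b$ correspond to the empty word. Let $\Phi_n(z,x,y)$ be the conjunction of the following quantifier-free conditions:
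\begin{itemize}
\item $s_z(s'(z,x))=x$, and $x<y$ implies $s_zx<s_zy$;
\item if $\bar a\le x<y\le\bar b$, then $s_z$ does not fix both $x$ and $y$;
\item for some $\sigma$ of length $n$, we have $s_z^n\bar a=\overline{a_\sigma}$, $s_z^n\bar b=\overline{b_\sigma}$ and
\[
\overline{a_\sigma+1/2}<k(z)<k'(z)<\overline{b_\sigma+1/2}.
\]
\end{itemize}
Say that $z'$ {\em improves} $z$ if either $z<z'$ and $Pz'=0$, or $z'<z$ and $Pz'=1$. Let $\mathcal K$ be the class of expansions of G\"odel chains with $\triangle$ in which:
\begin{itemize}
\item the constants lie strictly between $0$ and $1$, in their natural strict order;
\item $P$ is non-decreasing and $\{0,1\}$-valued, with $P0=0$ and $P1=1$;
\item for all $n,z,x,y$, either $\Phi_n(z,x,y)$ holds or $t(z,x,y)$ improves $z$.
\end{itemize}
Let $\mathcal K'$ be the class of all expansions of nilpotent minimum chains with $\triangle$. The class $\mathcal K\cup\mathcal K'$ is universal. Translate its axioms into formulas, expressing equality by $\triangle(x\leftrightarrow y)$, and do the same with the congruence laws of the new connectives. Added to $\mathrm{MTL}_\triangle$, these formulas define a $\triangle$-core fuzzy logic L. It is semilinear \cite[Section 2]{CEG}, and its chains are those of $\mathcal K\cup\mathcal K'$. The formula $\neg(\varphi\wedge\neg\varphi)$ fails in $\mathcal K'$.

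{\em The \SRC.} A countable nilpotent minimum chain embeds into a real one \cite{EG,CEGGMN}, and for $\mathcal K'$ the new operations can be extended arbitrarily. So let $A\in\mathcal K$ be countable. Insert a new point $z^*$ between $P^{-1}(0)$ and $P^{-1}(1)$, and extend the result to a countable dense chain $Y$. As $\xi$ ranges over the infinite binary words, the subsets
\[
\bigcap_n\big[\,\overline{a_{\xi|n}},\ \overline{b_{\xi|n}}\,\big]\qquad\text{and}\qquad\bigcap_n\big[\,\overline{a_{\xi|n}+1/2},\ \overline{b_{\xi|n}+1/2}\,\big]
\]
of $Y$ are pairwise disjoint. So both are empty for some $\xi$. Insert a copy of $\mathbb Q$ at the place of the second one, and identify the resulting chain with $\mathbb Q\cap[0,1]$.

Now $\overline{a_{\xi|n}}$ and $\overline{b_{\xi|n}}$ converge strictly monotonically to the same point. Let $s_{z^*}$ be an increasing bijection of $[0,1]$ shifting both sequences one step forward, and let $s'(z^*,\cdot)$ be its inverse. Choose $k(z^*)<k'(z^*)$ in the inserted copy of $\mathbb Q$. Then all $\Phi_n(z^*,x,y)$ hold.

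Put $Px=0$ for $x\le z^*$ and $Px=1$ otherwise. Put $t(z,x,y)=(z+z^*)/2$ outside $A^3$, and extend the new operations arbitrarily elsewhere. The last axiom of $\mathcal K$ is inherited on $A^3$. Outside $A^3$, either $z=z^*$ or $t(z,x,y)$ improves $z$. With the G\"odel operations and $\triangle$, we obtain a real member of $\mathcal K$ extending $A$. So L has the \SRC. The same construction, started from the ordered set of constants and bounds with only $P$ prescribed, shows that $\mathcal K$ has a real member.

{\em The discontinuity.} Let
\[
\Gamma=\{\neg\neg\overline{1/2}\}\cup\{\bo\bar q\leftrightarrow\overline{q+1/2}:0<q<1/2\}.
\]
On a real member of $\mathcal K$, define $\bo x=\sup\{\overline{q+1/2}:q<1/2,\ \bar q\le x\}$ for $0<x<1$. This shows $\Gamma\nvdash_{\Lo}\overline{1/2}$.

Consider any real model of $\Gamma$ with $\overline{1/2}<1$. Its negation is not involutive, so its reduct lies in $\mathcal K$. No point improves $z=\sup P^{-1}(0)$, so all $\Phi_n(z,x,y)$ hold. Thus $s_z$ is an increasing bijection, hence continuous. The monotone sequences $s_z^n\bar a$ and $s_z^n\bar b$ converge to fixed points of $s_z$ in $[\bar a,\bar b]$, and therefore to the same point. By $\Gamma$, the operator is below $k(z)$ along the first sequence and above $k'(z)$ along the second. So it is discontinuous at a point of $[\bar a,\bar b]$, an interval on which the G\"odel negation vanishes.
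\end{proof}

\section{Two further questions on consistency operators}\label{quest}

We add short answers to two questions raised in \cite{CEG}. The first concerns the semilinear extension $\Lo^{max}$, whose chains are the $\Lo$-chains with $\bo=1$ on $D(A)$. It is shown in \cite[Section 4.2]{CEG} that its algebras form a variety over extensions of BL, and the general case is left open. Equational descriptions of related maximal operators, not necessarily semilinear, are discussed in \cite{FGR}.

\begin{proposition}
If the $\LL$-algebras form a variety, then so do the equivalent algebraic semantics of $\Lo$ and of $\Lo^{max}$.
\end{proposition}
\begin{proof}
Let $\mathcal K$ consist of the chains of the logic in question and the trivial algebras. It is closed under subalgebras and ultraproducts. Let $\pi$ be a homomorphism from a member of $\mathcal K$ onto a non-trivial algebra. By \eqref{zero}, $\pi x=0$ only if $x=0$. So $\neg\pi x=0$ iff $\neg x=0$. Thus (c1), (c2) and maximality pass to the image. So does (c3), because when $\pi x\le\pi y$ we may replace $y$ by $x\vee y$.

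Hence $\mathcal K$ is also closed under homomorphic images. By J\'onsson's lemma \cite{Jon}, it contains every subdirectly irreducible member of the variety it generates. That variety is therefore the quasivariety generated by $\mathcal K$, which is the equivalent algebraic semantics by chain completeness.
\end{proof}

The second question concerns $\Lo^{dat}$, the extension of $\Lo$ by $\bo\varphi\to(\varphi\vee\neg\varphi)$. For each classical tautology $\varphi(p_1,\dots,p_n)$, this logic proves $(\bigwedge_i\bo p_i)^k\to\varphi$ for some $k$. It is left open in \cite[Section 6]{CEG} whether $k>1$ is ever needed when conjunction is read as $\wedge$. It is not.

\begin{proposition}
If $\varphi(p_1,\dots,p_n)$ is a classical tautology in the connectives $\wedge,\vee,\to,\bar0$, then $\Lo^{dat}$ proves $(\bigwedge_i\bo p_i)\to\varphi$.
\end{proposition}
\begin{proof}
Take an evaluation $e$ in a chain. We may assume that $m=e(\bigwedge_i\bo p_i)>0$. Put $E=\{x\ge m:\neg x=0\}$. By (c1) and the new axiom, each $e(p_i)$ lies in $E\cup\{0\}$. This set is closed under $\wedge,\vee,\to$, and collapsing $E$ to $1$ is a homomorphism onto the two-element Boolean algebra. Hence $e(\varphi)\in E$, and $e(\varphi)\ge m$.
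\end{proof}

\section{Concluding remarks}\label{concl}

The postulates of \cite{CEG} admit a large family of consistency operators. Over tame logics with the \SRC, and for finite premises over all logics with the \FSRC, one differentiable function already accounts for the whole consequence relation. Apart from the trivial case, no $C^1$ function does.

Two questions remain. The logic of Theorem~\ref{wild} has additional connectives, and we do not know whether tameness can be omitted from Theorem~\ref{strong} for axiomatic extensions of MTL in the original language. Also, Theorem~\ref{noC1} uses premises, so it does not decide for which logics a single $C^1$ function gives weak completeness.

\begin{thebibliography}{99}
\small
\bibitem{Bou} F. Bou, F. Esteva, J. M. Font, \`A. Gil, L. Godo, A. Torrens and V. Verd\'u. Logics preserving degrees of truth from varieties of residuated lattices. {\em J. Logic Comput.} 19, 2009.
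\bibitem{CCM} W. Carnielli, M. Coniglio and J. Marcos. Logics of formal inconsistency. In {\em Handbook of Philosophical Logic}, vol. 14. Springer, 2007.
\bibitem{CEGGMN} P. Cintula, F. Esteva, J. Gispert, L. Godo, F. Montagna and C. Noguera. Distinguished algebraic semantics for t-norm based fuzzy logics: methods and algebraic equivalencies. {\em Ann. Pure Appl. Logic} 160, 2009.
\bibitem{CN} P. Cintula and C. Noguera. A general framework for mathematical fuzzy logic. In {\em Handbook of Mathematical Fuzzy Logic}, vol. 1. College Publications, 2011.
\bibitem{CEG} M. Coniglio, F. Esteva and L. Godo. Logics of formal inconsistency arising from systems of fuzzy logic. {\em Logic J. IGPL} 22, 2014. arXiv:1307.3667.
\bibitem{Den} A. Denjoy. Sur les courbes d\'efinies par les \'equations diff\'erentielles \`a la surface du tore. {\em J. Math. Pures Appl.} 11, 1932.
\bibitem{DKN} B. Deroin, V. Kleptsyn and A. Navas. Sur la dynamique unidimensionnelle en r\'egularit\'e interm\'ediaire. {\em Acta Math.} 199, 2007.
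\bibitem{EFFG} F. Esteva, A. Figallo-Orellano, T. Flaminio and L. Godo. Logics of formal inconsistency based on distributive involutive residuated lattices. {\em J. Logic Comput.} 31, 2021.
\bibitem{EG} F. Esteva and L. Godo. Monoidal t-norm based logic: towards a logic for left-continuous t-norms. {\em Fuzzy Sets and Systems} 124, 2001.
\bibitem{EGHN} F. Esteva, L. Godo, P. H\'ajek and M. Navara. Residuated fuzzy logics with an involutive negation. {\em Arch. Math. Logic} 39, 2000.
\bibitem{EGN} F. Esteva, L. Godo and C. Noguera. A logical approach to fuzzy truth hedges. {\em Information Sciences} 232, 2013.
\bibitem{FGR} T. Flaminio, L. Godo and U. Rivieccio. Recovery operators in quasi-Nelson logic: the prelinear case. arXiv:2606.31277, 2026.
\bibitem{Hajek} P. H\'ajek. {\em Metamathematics of Fuzzy Logic}. Kluwer, 1998.
\bibitem{Hodges} W. Hodges. {\em Model Theory}. Cambridge University Press, 1993.
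\bibitem{HNP} R. Hor\v c\'\i k, C. Noguera and M. Petr\'\i k. On $n$-contractive fuzzy logics. {\em Math. Logic Quart.} 53, 2007.
\bibitem{JM} S. Jenei and F. Montagna. A proof of standard completeness for Esteva and Godo's logic MTL. {\em Studia Logica} 70, 2002.
\bibitem{Jon} B. J\'onsson. Algebras whose congruence lattices are distributive. {\em Math. Scand.} 21, 1967.
\bibitem{Lip} P. Lipparini. Linearly ordered sets with only one operator have the amalgamation property. {\em Ann. Pure Appl. Logic} 172, 2021. arXiv:2103.00283.
\bibitem{LT} D. Lockett and J. K. Truss. Generic endomorphisms of homogeneous structures. In {\em Groups and Model Theory}, Contemp. Math. 576. AMS, 2012.
\end{thebibliography}

\end{document}
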